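# A SHORT PROOF THAT ORDINAL PREDICTIONS SUFFICE: THE EXACT ROBUSTNESS OF PREDICTION-DRIFT ROUND ROBIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jobs of unknown size share one machine, and the sum of their completion times is to be minimized with the help of a predicted ranking of the sizes. An algorithm's *consistency* is its worst ratio to the optimum when the ranking is right, and its *robustness* is its worst ratio under any ranking. Anonymous (2026) introduced *Prediction-Drift Round Robin* (PDRR) and proved it $(1+\varepsilon)$-consistent and $\min\{2/\sqrt\varepsilon,\ 2+1/\sqrt\varepsilon\}$-robust, with a separate argument for each of the three bounds. We derive all three from one estimate on pairs of jobs. Consistency follows by substitution, and robustness from a one-line inequality and a sum of squares. The shorter proof also gives a stronger bound: the robustness is at most $\frac12+\sqrt{1/\varepsilon+5/4}$, and this value is exact for PDRR at every $\varepsilon\in(0,1]$.

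## 1 INTRODUCTION

The problem is to process $n$ jobs on one machine so that their *total completion time* is small. A scheduler that knows the sizes attains the optimum by working from the shortest job to the longest (Smith, 1956). A *non-clairvoyant* scheduler discovers each size only on completing the job. Its best possible guarantee is twice the optimum, which Round Robin achieves (Motwani et al., 1994). A *learning-augmented* scheduler also receives unreliable advice, either estimates of the sizes (Kumar et al., 2018) or just a ranking (Lindermayr & Megow, 2022).

**The trade-off.** Deterministic algorithms with consistency $1+\varepsilon$ have robustness $\Omega(1/\sqrt\varepsilon)$ (Wei & Zhang, 2020), while the guarantees of Kumar et al. (2018) and Benomar et al. (2025) are of order $1/\varepsilon$. Anonymous (2026) reached the order of the lower bound with PDRR. This algorithm serves the jobs at a common level, but lets the first unfinished job of the ranking stand $f=1/\varepsilon$ times higher. The main result of that paper (its Theorems 7 and 14) is that PDRR is $(1+\varepsilon)$-consistent and $\min\{2\sqrt f,\ 2+\sqrt f\}$-robust.

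**Existing proofs.** The original analysis has three parts. For consistency, it determines the completion order and then argues by induction. For $2\sqrt f$, it applies Cauchy–Schwarz to the profile of job sizes and a rescaled copy. For $2+\sqrt f$, it isolates the service given above the common level, cuts it into layers, and charges these to disjoint layers of the optimum. Tu et al. (2026) extend the bound $2\sqrt f$ to all non-idling schedules that keep the services of unfinished jobs within a factor $f$ of one another. They also show that it is sharp for that class, so this property alone cannot give the full theorem.

Two other papers reach the leading term $\sqrt f$ with different algorithms. Li et al. (2026) use numerical predictions. They reduce the worst case to the moment an error is detected, decompose a cone of configurations, and obtain robustness $\frac12+\sqrt{f+5/4}$. Benomar & Perchet (2026) attain the optimal deterministic trade-off from a ranking. Their algorithm is robust by construction, and the work moves to consistency, which takes a layer decomposition, a first-violation argument and a differential equation.

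**One estimate suffices.** We prove both guarantees of PDRR from a single bound on the delay between two jobs (Lemma 2). There is no induction, charging scheme or reduction to extremal instances, and one argument covers both robustness bounds. It gives

$$\rho=\tfrac12+\sqrt{f+\tfrac54}\ \le\ 1+\sqrt f\ \le\ \min\{2\sqrt f,\ 2+\sqrt f\}. \tag{1}$$

These inequalities hold because $f\ge1$; the first is $f+\frac54\le(\sqrt f+\frac12)^2$. Thus PDRR achieves from a ranking the constant that Li et al. (2026) obtain from numerical predictions. Proposition 6 shows that $\rho$ is its exact robustness, which to our knowledge had not been determined.

**Proof overview.** We factor each size as $p_j=w_js_j$, where $s_j$ is the common level when job $j$ completes and $w_j\in[1,f]$. In units of $\min\{s_i,s_j\}$, a pair of jobs costs PDRR at most $1+\max\{w_i,w_j\}$ and costs the optimum at least $\min\{w_i,w_j\}$. An individual pair can exceed the ratio $\rho$. However, its slack is bounded below by a product with one factor for each job, and these products add up to a sum of squares.

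Several ingredients are borrowed. The pairwise decomposition is due to Motwani et al. (1994). The algorithm, its basic invariants and the family of tight instances come from Anonymous (2026). Positive semidefiniteness of the kernel $\min\{s_i,s_j\}$ is classical, and Cole et al. (2011) use it to bound completion times. Our scalar inequality is a linear bound on a product of bounded variables, as in McCormick (1976), and the calculation was suggested by classical bounds on the Gini index of a bounded variable (Gastwirth, 1972). Our contribution is the factorization that makes these tools apply to PDRR.

## 2 PRELIMINARIES

This section sets up the notation and writes both costs as sums over pairs. The only outside result we use is that shortest-first is optimal.

**The problem.** Jobs $1,\dots,n$ have sizes $p_j>0$ and are present at time $0$. The machine has speed one and can be divided and reassigned freely. Let $e_j(t)$ be the service job $j$ has received by time $t$, and let $C_j$ be the first time at which $e_j(t)=p_j$. We write $\mathrm{ALG}=\sum_jC_j$, and $\mathrm{OPT}$ for the minimum of this sum over all schedules.

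**Predictions.** We number the jobs in their *predicted* order, so the prediction is *correct* when $p_1\le\dots\le p_n$. An algorithm is $\beta$-*consistent* if $\mathrm{ALG}\le\beta\,\mathrm{OPT}$ whenever the prediction is correct. It is $\gamma$-*robust* if $\mathrm{ALG}\le\gamma\,\mathrm{OPT}$ always.

**Pairwise delays.** For $i\ne j$, let $\delta_{ij}$ be the combined service of the two jobs when the first of them completes:

$$\delta_{ij}=e_i(t)+e_j(t),\qquad t=\min\{C_i,C_j\}.$$

On the diagonal, put $\delta_{jj}=p_j$.

**Lemma 1** (Pairwise decomposition, Motwani et al., 1994)**.** *For a schedule without idle time,*

$$\mathrm{ALG}=\sum_{i\le j}\delta_{ij},\qquad \mathrm{OPT}=\sum_{i\le j}\min\{p_i,p_j\}.$$

*Proof.* Sum the identity $C_j=\sum_ie_i(C_j)$ over $j$. Each job contributes $p_j$. Two distinct jobs with $C_i\le C_j$ contribute $e_i(C_j)+e_j(C_i)$, which equals $\delta_{ij}$ because $e_i(C_j)=e_i(C_i)$. The shortest-first schedule is optimal (Smith, 1956) and has $\delta_{ij}=\min\{p_i,p_j\}$. ∎

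## 3 PREDICTION-DRIFT ROUND ROBIN

Section 3.1 recalls the algorithm of Anonymous (2026), unchanged. Section 3.2 proves the estimate behind both guarantees.

### 3.1 THE ALGORITHM

Fix $\varepsilon\in(0,1]$ and let $f=1/\varepsilon$. The unfinished job $q$ of smallest index is *preferred*, and the other $a\ge0$ unfinished jobs form the *pack*. The algorithm maintains a *level* $s$, initially $0$.

> **Algorithm 1: PDRR.** While jobs remain, apply the relevant rule, updating $q$ and $a$ at each completion.
>
> - *Catch-up.* If $e_q<fs$, serve only $q$ and keep $s$ fixed.
> - *Advance.* If $e_q=fs$, raise $s$ at rate $1/(a+f)$, serve every pack job at that rate, and serve $q$ at rate $f/(a+f)$.

A preferred job stays preferred until it completes, so each pack job has been in the pack from the start and has service exactly $s$. The level $s(t)$ is continuous and nondecreasing, and it remains defined when the pack is empty. The run opens with an advance, so $s(t)>0$ for $t>0$.

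### 3.2 THE PAIR BOUND

For $0<t\le C_j$, call $e_j(t)/s(t)$ the *advantage* of job $j$. We record the level and the advantage at completion:

$$s_j=s(C_j),\qquad w_j=p_j/s_j.$$

**Lemma 2** (Pair bound)**.** *For any prediction and all jobs $i,j$, we have $1\le w_j\le f$ and*

$$\delta_{ij}\le\bigl(1+\max\{w_i,w_j\}\bigr)\min\{s_i,s_j\}.$$

*Proof.* A job's advantage equals $1$ in the pack, grows during its catch-up, and stays at $f$ once it gets there. It therefore lies in $[1,f]$ and never exceeds its final value.

For $i=j$ the bound follows from $\delta_{jj}=w_js_j$. For $i<j$ let $t=\min\{C_i,C_j\}$, so that $s(t)=\min\{s_i,s_j\}$. Job $j$ is ranked behind $i$ and hence stays in the pack until $t$. Thus $e_j(t)=s(t)$, while $e_i(t)\le w_i\,s(t)$. Adding the two gives the bound. ∎

**Example 3.** *Let $f=5$ and $p=(10,1,4)$. Job 2 completes in the pack at level 1. Job 1 completes at level 2, and job 3 then completes during its catch-up. Hence $(s_1,s_2,s_3)=(2,1,2)$ and $(w_1,w_2,w_3)=(5,1,2)$. The delays $\delta_{12},\delta_{13},\delta_{23}$ are $6,12,2$, and Lemma 2 bounds them by $6,12,3$.*

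## 4 CONSISTENCY

With a correct prediction every job finishes at the full advantage $f$, and the pair bound becomes an equality for distinct jobs.

**Theorem 4** (Consistency)**.** *If the prediction is correct, PDRR satisfies*

$$\mathrm{ALG}=(1+\varepsilon)\,\mathrm{OPT}-\varepsilon\sum_jp_j\ \le\ \Bigl(1+\frac{n-1}{n+1}\,\varepsilon\Bigr)\mathrm{OPT},$$

*with equality when all sizes are equal. In particular, PDRR is $(1+\varepsilon)$-consistent.*

*Proof.* The level starts at $0$ and moves only during advances, when $fs=e_q\le p_q\le p_j$ for every unfinished job $j$. Hence $fs_j\le p_j$, which forces $w_j=f$ and $s_j=\varepsilon p_j$ for all $j$.

For $i\neq j$, Lemma 2 now gives $\delta_{ij}\le(1+f)\min\{s_i,s_j\}=(1+\varepsilon)\min\{p_i,p_j\}$. Equality holds, since the first of the two jobs to complete has advantage $f$ at that moment and the other has advantage at least $1$. Lemma 1 yields the identity. The inequality follows from

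$$\mathrm{OPT}\le\sum_{i\le j}\frac{p_i+p_j}2=\frac{n+1}2\sum_jp_j,$$

which is tight for equal sizes. ∎

## 5 ROBUSTNESS

The prediction is now arbitrary. Section 5.1 sums the pair bound and completes the proof of the main theorem. Section 5.2 shows that the resulting constant cannot be lowered.

### 5.1 A SUM OF SQUARES

The constant $\rho$ in (1) is the root $\rho\ge2$ of

$$(\rho-2)(\rho+1)=f-1. \tag{2}$$

**Theorem 5** (Robustness)**.** *For all $\varepsilon\in(0,1]$, all instances and all predictions, PDRR satisfies*

$$\mathrm{ALG}\ \le\ \rho\cdot\mathrm{OPT}\ \le\ \min\bigl\{2/\sqrt\varepsilon,\ 2+1/\sqrt\varepsilon\bigr\}\cdot\mathrm{OPT}.$$

*Proof.* Since $1\le w_j\le f$, equation (2) lets us write

$$w_j=1+(\rho-2)z_j\qquad\text{with}\qquad 0\le z_j\le\rho+1,$$

taking $z_j=0$ if $f=1$. Consider two jobs $i,j$, possibly the same, named so that $z_i\le z_j$ and hence $w_i\le w_j$. Because $\rho\ge z_j-1$ and $z_i\ge0$,

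$$\rho w_i-1-w_j=(\rho-2)(1+\rho z_i-z_j)\ \ge\ (\rho-2)(1-z_i)(1-z_j). \tag{3}$$

We have $\min\{p_i,p_j\}\ge w_i\min\{s_i,s_j\}$, and Lemma 2 gives $\delta_{ij}\le(1+w_j)\min\{s_i,s_j\}$. With $x_j=1-z_j$, inequality (3) therefore implies

$$\rho\min\{p_i,p_j\}-\delta_{ij}\ \ge\ (\rho-2)\,x_ix_j\min\{s_i,s_j\}.$$

This is symmetric in $i$ and $j$, so it holds for every pair. Sum it over $i\le j$, using Lemma 1 and $\min\{s_i,s_j\}=\int_0^\infty\mathbf 1[s_i>u]\,\mathbf 1[s_j>u]\,du$:

$$\begin{aligned}\rho\,\mathrm{OPT}-\mathrm{ALG}\ &\ge\ (\rho-2)\sum_{i\le j}x_ix_j\min\{s_i,s_j\}\\ &=\ \frac{\rho-2}{2}\Biggl(\sum_jx_j^2s_j+\int_0^\infty\Bigl(\sum_{j:\,s_j>u}x_j\Bigr)^{2}du\Biggr)\ \ge\ 0.\end{aligned}$$

The second inequality of the theorem is (1). ∎

### 5.2 THE CONSTANT IS EXACT

Anonymous (2026) places the robustness of PDRR between $\sqrt f+\frac12+\frac1{2\sqrt f}$ and $\sqrt f+2$. The instances in Proposition 16 of that paper close this gap once the proportion of short jobs is changed.

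**Proposition 6** (Tightness)**.** *For every $\varepsilon\in(0,1]$, the supremum of $\mathrm{ALG}/\mathrm{OPT}$ for PDRR over all instances and predictions equals $\rho$.*

*Proof idea.* Rank long jobs ahead of short ones, with sizes chosen so that all complete at the same level. The long jobs have $x_j=-\rho$ and the short ones have $x_j$ close to $1$. Taking about $\rho$ short jobs per long job cancels the sum inside the integral. Appendix A gives the full computation, which Theorems 4 and 5 do not need.

## 6 CONCLUSION

Under PDRR a job's advantage over the common level never decreases. This bounds each pairwise delay by quantities recorded at the two completions, and that one bound yields the consistency identity and the exact robustness $\frac12+\sqrt{1/\varepsilon+5/4}$. The best deterministic robustness at consistency $1+\varepsilon$ is $\varepsilon^{-1/2}+\frac16+O(\sqrt\varepsilon)$ (Benomar & Perchet, 2026). PDRR therefore exceeds it by an additive amount that tends to $\frac13$ as $\varepsilon\to0$.

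## AI USE STATEMENT

An AI system produced the proofs and the text. They have not been checked by a proof assistant.

## A PROOF OF PROPOSITION 6

Theorem 5 is the upper bound. If $f=1$, then $\rho=2$, and by Theorem 4 equal jobs give the ratio $2n/(n+1)\to2$.

Let $f>1$ and $0<\eta<f-1$. Rank $r$ jobs of size $f$ first, followed by $m=\lceil\rho r\rceil$ jobs of size $1+\eta$. All sizes exceed $1$, so the opening advance ends at level $1$ with the completion of job 1 alone. All sizes are at most $f$, so every later job completes in its own catch-up and the level stays at $1$. Hence $\delta_{ij}=p_i+1$ for $i<j$. As $\eta\to0$, Lemma 1 gives

$$\mathrm{ALG}\to rf+m+(f+1)\left(\binom r2+rm\right)+2\binom m2,\qquad \mathrm{OPT}\to rf+m+f\binom r2+rm+\binom m2.$$

Divide both by $r^2/2$ and let $r\to\infty$. By (2), $f=\rho^2-\rho-1$, so the ratio tends to

$$\frac{(f+1)(1+2\rho)+2\rho^2}{f+2\rho+\rho^2}=\frac{\rho\,(2\rho^2+\rho-1)}{2\rho^2+\rho-1}=\rho.\qquad∎$$
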